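\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{A short proof of Cram\'er-type moderate deviations for the
Euler--Maruyama scheme, on their sharp range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan, Hu and Xu stated normalized and self-normalized Cram\'er-type moderate
deviations for the Euler--Maruyama scheme with step size $\eta$ on the range
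$0\le x\le\eta^{-3/4}$. We show that on this range the statement is false: for
the Ornstein--Uhlenbeck process it can fail for all
$C\eta^{-1/2}\le x\le\eta^{-3/4}$. For $0\le x\le c\eta^{-1/2}$, which is
therefore the largest possible range up to the constant, we give a short proof
under the same hypotheses, with the smaller error $O((1+x)\eta^{1/2})$. A
Berry--Esseen bound of order $\eta^{1/2}$ follows. The proof rests on one
approximate eigenfunction and needs no martingale decomposition.
\end{abstract}
\begin{keyword}
Euler--Maruyama scheme; Cram\'er-type moderate deviations; Self-normalization;
Feynman--Kac operator
\MSC 60F10; 60F05; 60H10; 60J05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $B$ be a standard Brownian motion in $\R^d$, let $\sigma$ be an invertible
matrix, and let $X$ solve
\begin{equation}\label{sde}
dX_t=g(X_t)\,dt+\sigma\,dB_t .
\end{equation}
The drift $g$ is twice differentiable with bounded second derivative, and for
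some $L,K_1>0$, $K_2\ge0$ and all $y,y'\in\R^d$,\footnote{In \cite{FHX} the
second condition is printed with $|y-y'|$ in place of $|y-y'|^2$. That form
implies ours, with other constants. Put $\ell=1+2K_2/K_1$. If $|y-y'|\ge\ell$,
cut the segment into pieces of length in $[\ell,2\ell]$. Each piece contributes
at most $-K_1/2$ to $\langle g(y)-g(y'),y-y'\rangle/|y-y'|$. For shorter
segments use the Lipschitz bound.}
\begin{equation}\label{ass}
|g(y)-g(y')|\le L|y-y'|,\qquad
\langle g(y)-g(y'),y-y'\rangle\le-K_1|y-y'|^2+K_2 .
\end{equation}
With independent standard normal vectors $\xi_1,\xi_2,\dots$, independent of
$\theta_0$, the Euler--Maruyama scheme of step $\eta$ is
\[
\theta_{k+1}=\theta_k+\eta g(\theta_k)+\sqrt\eta\,\sigma\xi_{k+1}.
\]
We write $\pi$ and $\pi_\eta$ for the invariant laws of the diffusion and of
the scheme, and $P_t$ for the semigroup of \eqref{sde}. Its generator is
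$\cA=\langle g,\nabla\rangle+\Delta_\sigma$, where
$\Delta_\sigma=\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2)$.

Let $h\in C_b^2$, that is, $h$ and its first two derivatives are continuous and
bounded, and put $\bar h=h-\pi(h)$. Stein's equation $\cA\varphi=\bar h$ is
solved by $\varphi=-\int_0^\infty P_t\bar h\,dt$. With $m=[\eta^{-2}]$ and
$\Pi_\eta(h)=m^{-1}\sum_{k<m}h(\theta_k)$, the normalized and self-normalized
statistics are
\begin{align*}
W_\eta&=\frac{\Pi_\eta(h)-\pi(h)}{\sqrt{\eta\mathcal Y_\eta}},&
\mathcal Y_\eta&=\frac1m\sum_{k=0}^{m-1}|\sigma^\top\nabla\varphi(\theta_k)|^2,\\
S_\eta&=\frac{\Pi_\eta(h)-\pi(h)}{\sqrt{\eta\mathcal V_\eta}},&
\mathcal V_\eta&=\frac1{m\eta}\sum_{k=0}^{m-1}
\langle\theta_{k+1}-\theta_k-\eta g(\theta_k),\nabla\varphi(\theta_k)\rangle^2 .
\end{align*}
If a denominator vanishes, the statistic may be given any value.

Lu, Tan and Xu \cite{LTX} studied the Gaussian approximation of the tail of
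$W_\eta$ for $x=o(\eta^{-1/6})$. The main theorem of Fan, Hu and Xu
\cite[Theorem 2.1]{FHX} asserts that, when $\theta_0\sim\pi_\eta$,
\begin{equation}\label{claim}
\bigg|\ln\frac{\Prob(W_\eta>x)}{1-\Phi(x)}\bigg|
\le C\Big(x^3\eta+x^2\eta^{1/2}+(1+x)(\eta|\ln\eta|)^{1/2}\Big)
\end{equation}
for $0\le x\le\eta^{-3/4}$. Their Theorem 2.2 asserts the same for $S_\eta$.
The argument splits the numerator into a martingale and six remainders,
estimates each remainder, and applies a Cram\'er theorem for martingales
\cite{FS}. Later work on stochastic gradient Langevin dynamics \cite{DFL}, the
Milstein scheme \cite{CJW} and stochastic gradient descent \cite{CJLW} follows
the same plan.

\emph{We do not prove \eqref{claim} on the whole stated range, because it is
false there} (Theorem \ref{thC}). It can fail as soon as $x$ exceeds a constant
times $\eta^{-1/2}$. We prove it for $0\le x\le c\eta^{-1/2}$, for both
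statistics, with the right side reduced to $C(1+x)\eta^{1/2}$. The other
assertions of those two theorems follow in full.

The idea is to use Stein's equation in exponential form. Put
$a=\sigma^\top\nabla\varphi$. For every complex $\lambda$,
\begin{equation}\label{hopf}
\Big(\cA+\lambda\bar h-\frac{\lambda^2}2|a|^2\Big)e^{-\lambda\varphi}=0 .
\end{equation}
Consequently the joint log-Laplace transform of the numerator and the
normalizer, which is of order $\eta^{-1}$ in general, stays bounded along the
parabola $(\lambda,-\lambda^2/2)$. We tilt along this parabola. A single
one-step Taylor estimate then takes the place of all the remainder bounds, and
no limit theorem for martingales or Markov chains is needed.

The tools are classical. Identity \eqref{hopf} is the Hopf--Cole
transformation. The spectral argument is Nagaev's \cite{Nag}, in a weighted
supremum norm as in Kontoyiannis and Meyn \cite{KM}. Ferr\'e and Stoltz
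\cite{FeS} estimate the time-step error of Feynman--Kac eigenvalues. Passing
from an analytic log-Laplace transform to tail estimates goes back to Cram\'er
and to Statulevi\v cius \cite{Sta}. The tilt by $\lambda A-\lambda^2Q/2$,
together with a tangent line to $\sqrt Q$, comes from the theory of
self-normalized sums $A/\sqrt Q$; see Shao \cite{Shao}, Jing, Shao and Wang
\cite{JSW}, and \cite{FGLS}. The results we quote without proof are Eberle's
contraction theorem, interior estimates for Poisson's equation, the Riesz
functional calculus and Esseen's smoothing inequality.

Positive constants $c,C$, and those implied by $O(\cdot)$, may depend on
$g,\sigma,h$ and change between occurrences. They never depend on $\eta$ or
$x$. The step size is always at most a small $\eta_0=\eta_0(g,\sigma,h)$.

\section{Main results}

We exclude constant $h$, for which both statistics equal $0/0$.

\begin{theorem}\label{thA}
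Suppose that $\theta_0\sim\pi_\eta$ and that $h\in C_b^2$ is not constant.
There are $c,C,\eta_0>0$ such that, for $\eta\le\eta_0$ and
$0\le x\le c\eta^{-1/2}$,
\begin{equation}\label{main}
\bigg|\ln\frac{\Prob(W_\eta>x)}{1-\Phi(x)}\bigg|\le C(1+x)\eta^{1/2}.
\end{equation}
The same bound holds for $-W_\eta$.
\end{theorem}

Thus \eqref{claim} holds on this range. Also, the ratio in \eqref{main} equals
$1+o\big((1+x)(\eta|\ln\eta|)^{1/2}\big)$ uniformly for $x=o(\eta^{-1/4})$,
which gives the second assertion of \cite[Theorem 2.1]{FHX}. The ratio in fact
tends to $1$ for all $x=o(\eta^{-1/2})$. The next consequence removes the
logarithm from \cite[Corollary 2.1]{FHX}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thA},
$\ \sup_{x\in\R}|\Prob(W_\eta\le x)-\Phi(x)|\le C\eta^{1/2}$.
\end{corollary}

For weakly dependent sums with a deterministic normalization, the optimal
relative error is of order $(1+x^3)/\sqrt n$; see Jirak \cite{Jir}. Here the
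time horizon $\eta^{-1}$ plays the role of $n$, and the random normalization
cancels the cubic term. This remains so for $\mathcal V_\eta$.

\begin{theorem}\label{thB}
Theorem \ref{thA} and Corollary \ref{cor} hold with $S_\eta$ in place of
$W_\eta$.
\end{theorem}

The last result shows that the order of the range cannot be increased.

\begin{theorem}\label{thC}
Let $d=1$, $\sigma=1$, $g(y)=-y$ and $\theta_0\sim\pi_\eta$. For small $\eta$,
the inequality
\begin{equation}\label{fail}
\ln\frac{\Prob(W_\eta>x)}{1-\Phi(x)}\ge\frac{x^2}4
\end{equation}
and its analogue for $S_\eta$ hold in the following cases.
\begin{itemize}
\item[(a)] $h$ is a suitable fixed function in $C_c^\infty(\R)$, and
$C\eta^{-1/2}\le x\le\eta^{-1}$.
\item[(b)] $h(y)=(1-4y^2)e^{-y^2}$, and
$C(\eta^{-1}|\ln\eta|)^{1/2}\le x\le\eta^{-1}$. In this case
$\mathcal Y_\eta,\mathcal V_\eta>0$ almost surely.
\end{itemize}
\end{theorem}

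For $\eta^{-1/2}\le x\le\eta^{-3/4}$ the right side of \eqref{claim} is
$O(x^2\eta^{1/4})$. So each example contradicts \eqref{claim}, for instance at
$x=\eta^{-3/4}$.

\begin{remark}
The proof in \cite{FHX} uses Lemma 3.3 there to obtain
$\Prob(\mathcal Y_\eta\le\frac12\E\mathcal Y_\eta)\le2e^{-c\eta^{-2}}$. The
scheme needs about $\eta^{-1}$ steps to mix, so $c$ cannot be taken independent
of $\eta$. In example (a) this probability is at least $e^{-C/\eta}$, by
Section \ref{secC}.
\end{remark}

\section{Preliminary lemmas}

The first three lemmas concern the diffusion and the scheme. The fourth
concerns an arbitrary ratio $A/\sqrt Q$.

\begin{lemma}\label{stein}
The function $\varphi$ belongs to $C^3$, solves $\cA\varphi=\bar h$, and
satisfies
\[
|\varphi(y)|\le C\ln(2+|y|),\qquad|\nabla\varphi(y)|\le C,\qquad
|\nabla^2\varphi(y)|+|\nabla^3\varphi(y)|\le C(1+|y|)^3 .
\]
\end{lemma}

\begin{proof}
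Eberle \cite[Corollaries 2 and 3]{Eb} shows that, under \eqref{ass}, $\pi$ has
a finite first moment and
$\mathcal W_1(\mu P_t,\nu P_t)\le Ce^{-ct}\mathcal W_1(\mu,\nu)$ for all laws
$\mu,\nu$, where $\mathcal W_1$ is the Wasserstein distance. Hence
\[
\operatorname{Lip}(P_th)\le Ce^{-ct},\qquad
|P_t\bar h(y)|\le C\min\{1,e^{-ct}(1+|y|)\}.
\]
Integration in $t$ gives the logarithmic bound and shows that $\varphi$ is
Lipschitz. Letting $t\to\infty$ in Kolmogorov's equation
$\cA\int_0^tP_s\bar h\,ds=P_t\bar h-\bar h$, we get, in the sense of
distributions,
\[
\Delta_\sigma\varphi=G:=\bar h-\langle g,\nabla\varphi\rangle .
\]
Let $D_j$ be the ball of radius $j\le4$ about $y$, and let
$u=\varphi-\varphi(y)$, so that $|u|\le C$ on $D_4$. The interior estimates for
Poisson's equation \cite[Chapters 3, 4 and 6]{GT} bound the $C^{1,1/2}$,
$C^{2,1/2}$ and $C^{3,1/2}$ norms of $u$ on $D_j$ by a constant times
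$\sup_{D_{j+1}}|u|$ plus, respectively, the $L^\infty$, $C^{0,1/2}$ and
$C^{1,1/2}$ norm of $G$ on $D_{j+1}$. The functions $g$ and $\bar h$ have norm
$O(1+|y|)$ in $C^{1,1/2}(D_4)$. Applying the three estimates in turn, with
$j=3,2,1$, gives the bounds $C(1+|y|)$, $C(1+|y|)^2$ and $C(1+|y|)^3$.
\end{proof}

To treat both statistics together, let $q$ be either of the functions
\[
q(y,\xi)=|a(y)|^2\quad(\text{for }W_\eta),\qquad
q(y,\xi)=\langle a(y),\xi\rangle^2\quad(\text{for }S_\eta).
\]
In both cases $q$ is even in $\xi$, $0\le q\le C(1+|\xi|^2)$, and
$\E q(y,\xi)=|a(y)|^2$ for a standard normal vector $\xi$. Put
$Y_s=y+sg(y)+\sqrt s\,\sigma\xi$ and, for $z\in\mathbf C^2$ with $|z|<1$,
\[
\cL_zf(y)=\E\Big[e^{\eta z_1\bar h(y)+\eta z_2q(y,\xi)}f(Y_\eta)\Big].
\]
Then $\cL_0$ is the transition operator of the scheme. These operators act on
the Banach space of complex measurable functions with finite norm
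$\|f\|=\sup|f|/V$, where $V(y)=(1+|y|^2)^p$ and the integer $p\ge1$ is fixed by
the next lemma. We write $w(\lambda)=(\lambda,-\lambda^2/2)$ and
$f_\lambda=e^{-\lambda\varphi}$.

\begin{lemma}\label{step}
There are $p$ and $\lambda_0\in(0,\frac12]$ such that, for complex
$|\lambda|\le\lambda_0$,
\[
\|f_\lambda-1\|\le C|\lambda|,\qquad
\|\cL_{w(\lambda)}f_\lambda-f_\lambda\|\le C\eta^2 .
\]
Moreover, $z\mapsto\cL_z$ is holomorphic and $\|\cL_z-\cL_0\|\le C\eta|z|$.
\end{lemma}

\begin{proof}
Choose $\lambda_0$ so that $e^{\lambda_0|\varphi(y)|}\le2+|y|$, and write
$f=f_\lambda$. The bound on $f-1$ is then immediate. Let $O_*(s)$ denote a
quantity bounded by $s$ times a polynomial in $|y|$ that does not depend on
$s,\eta,\lambda$. Suppose that $G$ and its first two derivatives are $O_*(1)$,
and that $\omega$ is even with $|\omega(\xi)|\le C(1+|\xi|^2)$. In Taylor's
formula the term of order $\sqrt s$ is odd in $\xi$, so
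\begin{equation}\label{taylor}
\E[\omega(\xi)G(Y_s)]=G(y)\,\E\omega(\xi)+O_*(s),\qquad0\le s\le1 .
\end{equation}
By Lemma \ref{stein} this applies to $G=f$ and $G=\nabla f$. It also applies to
$G=\Delta_\sigma f$, because the chain rule gives \eqref{hopf}, that is,
$\Delta_\sigma f=-(\lambda\bar h-\lambda^2|a|^2/2)f-\langle g,\nabla f\rangle$.
Therefore
\[
\cL_0f(y)-f(y)=\int_0^\eta\E\big[\langle g(y),\nabla f(Y_s)\rangle
+\Delta_\sigma f(Y_s)\big]\,ds=\eta\cA f(y)+O_*(\eta^2).
\]
Expanding the exponential in $\cL_{w(\lambda)}$ and using \eqref{taylor} once
more,
\[
\cL_{w(\lambda)}f-\cL_0f
=\eta\Big(\lambda\bar h-\frac{\lambda^2}2|a|^2\Big)f+O_*(\eta^2).
\]
By \eqref{hopf} the two right sides add up to $O_*(\eta^2)$. Choose $p$ so that
$V$ dominates the polynomial involved, up to a constant. The last assertion
follows from the power series of the exponential, since its argument is at most
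$C\eta|z|(1+|\xi|^2)$ in modulus and $V(Y_\eta)\le CV(y)(1+|\xi|)^{2p}$.
\end{proof}

The next lemma is Harris's theorem with constants uniform in $\eta$. We use
coupling by change of measure \cite{ATW} and the contraction argument of Hairer
and Mattingly \cite{HM}. Let $Jf$ be the constant function $\pi_\eta(f)$.

\begin{lemma}\label{harris}
We have $\pi_\eta(V)\le C$. There is $\gamma>0$, independent of $\eta$, such
that $\|\cL_0^k-J\|\le C(1-3\gamma\eta)^k$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $\mu=y+\eta g(y)$. By \eqref{ass},
$1+|\mu|^2\le(1-K_1\eta)(1+|y|^2)+C\eta$, and so
$V(\mu)\le(1-K_1\eta)V(y)+C\eta$ by convexity. Taylor's formula gives
$\cL_0V(y)\le V(\mu)+C\eta(1+|\mu|^2)^{p-1}$. Hence
$\cL_0V\le(1-K_1\eta/2)V+C\eta$. Iterating, we find $\|\cL_0^k\|\le C$,
$\pi_\eta(V)\le C$ and, for $n=\lceil1/\eta\rceil$,
\[
\cL_0^nV\le\alpha V+b
\]
with $\alpha<1$ and $b>0$ independent of $\eta$.

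Start the scheme at $y$ and set $\theta_k'=\theta_k+(1-k/n)(y'-y)$. This
sequence starts at $y'$, ends at $\theta_n'=\theta_n$, and obeys the recursion
of the scheme with noise $\xi_{k+1}+u_k$, where
\[
\sqrt\eta\,\sigma u_k=\eta\big(g(\theta_k)-g(\theta_k')\big)-\frac{y'-y}n,
\qquad\sum_{k<n}|u_k|^2\le C|y-y'|^2 .
\]
Under the density
$Z=\exp\{-\sum_{k<n}(\langle u_k,\xi_{k+1}\rangle+|u_k|^2/2)\}$, the shifted
noises are independent standard normal vectors. So the $n$-step laws from $y$
and from $y'$ both dominate the measure $\E[Z\wedge1;\theta_n\in\cdot\,]$,
whose mass is at least $e^{-\E|\ln Z|}$ by Jensen's inequality. Put
$v=V(y)+V(y')$. If $v\le4b/(1-\alpha)$, this mass is at least a constant
$\varepsilon>0$, and the two laws can be coupled to agree with probability at
least $\varepsilon$.

Let $\beta=\varepsilon/(2b)$ and $[f]=\sup_{y,y'}|f(y)-f(y')|/(2+\beta v)$.
Using that coupling for small $v$, and any coupling otherwise,
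\[
|\cL_0^nf(y)-\cL_0^nf(y')|\le[f]\cdot
\begin{cases}
2-\varepsilon+\alpha\beta v,&v\le4b/(1-\alpha),\\
2+\frac{1+\alpha}2\beta v,&v>4b/(1-\alpha).
\end{cases}
\]
Thus $[\cL_0^nf]\le\rho_0[f]$ with $\rho_0<1$ independent of $\eta$. Iterate,
use $[f]\le\|f\|/\beta$, and integrate over $y'\sim\pi_\eta$. This gives
$\|\cL_0^{jn}-J\|\le C\rho_0^j$, and the lemma follows because
$\|\cL_0^k\|\le C$.
\end{proof}

\begin{lemma}\label{ratio}
Let $0<r\le1$ and $b,T\ge1$. Let $A$ and $Q\ge0$ be real random variables with
$\E e^{z_1A+z_2Q}=e^{\Psi(z)}$ on the ball $|z|<r$ of $\mathbf C^2$, where
$\Psi$ is holomorphic and $\Psi(0)=0$. Assume that
\[
\text{\rm(i)}\ |\Psi|\le bT,\qquad
\text{\rm(ii)}\ |\Psi(w(\lambda))|\le b\ \text{ for complex }|\lambda|<r/2,\qquad
\text{\rm(iii)}\ \E Q\ge T/b .
\]
Then, for $T\ge T_0$ and $0\le x\le c\sqrt T$,
\[
\frac{\Prob(A/\sqrt Q>x)}{1-\Phi(x)}=1+O\Big(\frac{1+x}{\sqrt T}\Big),
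\]
whatever value the ratio takes on $\{Q=0\}$. Here $T_0$, $c$ and the implied
constant depend only on $r$ and $b$.
\end{lemma}

\begin{proof}
Put $F(\lambda)=\Psi(w(\lambda))$ and $v=\E Q$. By Cauchy's estimates, the
derivatives of $\Psi$ of order at most three are $O(T)$ on $|z|\le3r/4$, and
$F',F''=O(1)$ on $|\lambda|\le r/4$. In particular $v\asymp T$,
$F(\lambda)=O(|\lambda|)$, and
\[
\Var A=v+F''(0)=v+O(1).
\]
For a small fixed $t>0$ we have
$\Prob(Q=0)\le\E e^{-tQ}\le e^{-tv+CTt^2}\le e^{-c_1T}$. This is negligible in
the asserted estimate once $c^2\le c_1$. It therefore suffices to estimate
$\Prob(A>x\sqrt Q)$.

\emph{Step 1: normal approximation after tilting.}
For small real $w\in\R^2$, let $\Prob_w$ have density
$e^{w_1A+w_2Q-\Psi(w)}$. For $0\le\lambda\le1$ put $Y=A-\lambda Q/2$. Cumulants
under $\Prob_w$ are derivatives of $\Psi$ at $w$, so
\begin{equation}\label{mom}
\E_wQ=v+O(T|w|),\qquad\Var_wY=v+O(1+T|w|+T\lambda).
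\end{equation}
Fix $\varepsilon\in(0,r/8)$ so small that, for large $T$, both quantities lie
in $[v/2,2v]$ whenever $|w|\le3\varepsilon$ and $\lambda\le\varepsilon$. For
such $w$ and $\lambda$, let $\widetilde Y$ be $Y$ standardized under $\Prob_w$,
and let $\chi$ be its characteristic function. Taylor's formula for $\Psi$
gives $\chi(t)=\exp\{-t^2/2+O(|t|^3T^{-1/2})\}$. Hence
$|\chi(t)-e^{-t^2/2}|\le C|t|^3T^{-1/2}e^{-t^2/4}$ for
$|t|\le t_0:=c_2\sqrt T$, with $c_2$ small. By Esseen's inequality
\cite[Section XVI.3]{Fel},
\begin{equation}\label{be}
\sup_u|\Prob_w(\widetilde Y\le u)-\Phi(u)|
\le\frac1\pi\int_{-t_0}^{t_0}\frac{|\chi(t)-e^{-t^2/2}|}{|t|}\,dt
+\frac C{t_0}\le\frac C{\sqrt T}.
\end{equation}
In particular, for every interval $I$,
\begin{equation}\label{conc}
\Prob_w(Y\in I)\le C(1+|I|)/\sqrt T .
\end{equation}

\emph{Step 2: choice of the tilt.}
By continuity there is $\lambda\in[0,\varepsilon]$ such that
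\[
\lambda s=x,\qquad\text{where }s^2=\E_{w(\lambda)}Q\asymp T .
\]
Thus $\lambda=O(x/\sqrt T)$. From now on $w=w(\lambda)$. Put
$U=(Y-\lambda s^2/2)/s$ and $H=|\sqrt Q-s|$. Then
\[
\lambda A-\frac{\lambda^2}2Q=xU+\frac{x^2}2,\qquad
A-x\sqrt Q=sU+\frac\lambda2H^2 .
\]
Therefore
\begin{equation}\label{split}
\Prob(A>x\sqrt Q)=e^{F(\lambda)-x^2/2}(E_1+E_2),
\end{equation}
where
\[
E_1=\E_w[e^{-xU};U>0],\qquad E_2=\E_w[e^{-xU};-\lambda H^2/2<sU\le0].
\]

\emph{Step 3: the main term.}
We have $\E_wU=F'(\lambda)/s=O(T^{-1/2})$. By \eqref{mom},
$\tau^2:=\Var_wU=1+O(\lambda+1/T)$. So \eqref{be} gives
$\Prob_w(U\le u)=\Phi(u/\tau)+O(T^{-1/2})$ uniformly in $u$. The function
$e^{-xu}\mathbf 1_{\{u>0\}}$ has total variation at most $2$, whence
\[
E_1=M(\tau x)+O(T^{-1/2}),\qquad
M(x):=\int_0^\infty e^{-xu}\,d\Phi(u)=e^{x^2/2}(1-\Phi(x)).
\]
Now $M(x)$ decreases and $xM(x)=\int_0^\infty e^{-u}\Phi'(u/x)\,du$ increases.
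Hence $M(\tau x)/M(x)$ lies between $1$ and $1/\tau$, and
$M(x)\ge c_3/(1+x)$. We conclude that
$E_1=M(x)\big(1+O((1+x)/\sqrt T)\big)$.

\emph{Step 4: the term $E_2$.}
Let $j\ge0$ be an integer and $t=\delta j/\max(s,j)$, with
$0<\delta\le\varepsilon$ to be chosen. If $H\ge j$, then
$|Q-s^2|=H(\sqrt Q+s)\ge j\max(s,j)$, and so $t|Q-s^2|\ge\delta j^2$. Put
$w^\pm=w\pm(0,t)$. Taylor's formula and \eqref{conc} give
\begin{align*}
\Prob_w(H\ge j,\,Y\in I)
&\le e^{-\delta j^2}\sum_\pm e^{\Psi(w^\pm)-\Psi(w)\mp ts^2}\,
\Prob_{w^\pm}(Y\in I)\\
&\le Ce^{-\delta j^2+CTt^2}(1+|I|)/\sqrt T .
\end{align*}
Since $Tt^2\le C\delta^2j^2$, we can fix $\delta$ so that the last exponent is
at most $-\delta j^2/2$. We then reduce $c$ so that $\lambda^2\le\delta/2$. On
the part of the event in $E_2$ where $j\le H<j+1$, the variable $Y$ lies in a
fixed interval of length $(j+1)^2$, and $-xU\le\lambda^2(j+1)^2/2$. Thus
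\[
E_2\le\frac C{\sqrt T}\sum_{j\ge0}(j+1)^2e^{\delta(j+1)^2/4-\delta j^2/2}
\le\frac C{\sqrt T}\le CM(x)\frac{1+x}{\sqrt T}.
\]
Insert the estimates of $E_1$ and $E_2$, and $F(\lambda)=O(x/\sqrt T)$, into
\eqref{split}.
\end{proof}

\section{Proof of Theorems \ref{thA} and \ref{thB}}

Put $T=1/\eta$, $\kappa=\sqrt{m\eta^2}\in[1-\eta^2,1]$ and
\begin{equation}\label{AQ}
A=\eta\sum_{k=0}^{m-1}\bar h(\theta_k),\qquad
Q=\eta\sum_{k=0}^{m-1}q(\theta_k,\xi_{k+1}).
\end{equation}
According to the choice of $q$, the ratio $A/\sqrt Q$ equals $\kappa W_\eta$ or
$\kappa S_\eta$. By the Markov property,
$\E e^{z_1A+z_2Q}=\pi_\eta(\cL_z^m1)$. We check the three conditions of Lemma
\ref{ratio}.

\emph{Condition} (i).
On the set $\{|\zeta|\ge1-2\gamma\eta,\ |\zeta-1|\ge\gamma\eta\}$, Lemma
\ref{harris} shows that
\[
(\zeta-\cL_0)^{-1}=\frac J{\zeta-1}+\sum_{k\ge0}\frac{\cL_0^k-J}{\zeta^{k+1}}
\]
has norm at most $C/\eta$. Recall that $\|\cL_z-\cL_0\|\le C\eta|z|$. Take
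$r\le\lambda_0$ small and independent of $\eta$. For $|z|<r$, the Neumann series
shows that $(\zeta-\cL_z)^{-1}$ exists on the same set, is holomorphic in $z$,
and differs from $(\zeta-\cL_0)^{-1}$ by at most $C|z|/\eta$. So the Riesz
projection
\[
J_z=\frac1{2\pi i}\oint_{|\zeta-1|=\gamma\eta}(\zeta-\cL_z)^{-1}\,d\zeta
\]
satisfies $\|J_z-J\|\le C|z|<1$. Projections at distance less than one have the
same rank, so $J_z$ has rank one. By the Riesz calculus
\cite[Section III.6]{Kato}, $J_z\cL_z=\cL_zJ_z=\rho(z)J_z$ with
$|\rho(z)-1|<\gamma\eta$, and
\[
\cL_z^m=\rho(z)^mJ_z
+\frac1{2\pi i}\oint_{|\zeta|=1-2\gamma\eta}\zeta^m(\zeta-\cL_z)^{-1}\,d\zeta .
\]
The function $\rho(z)=\pi_\eta(\cL_zJ_z1)/\pi_\eta(J_z1)$ is holomorphic, with
$\rho(0)=1$. It follows that $\pi_\eta(\cL_z^m1)=\rho(z)^m(1+e(z))$, where $e$
is holomorphic, $e(0)=0$ and
\[
|e(z)|\le C|z|+\frac C\eta\Big(\frac{1-2\gamma\eta}{1-\gamma\eta}\Big)^m
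\le\frac12
\]
for small $r$ and $\eta$. With principal logarithms, set
$\Psi=m\ln\rho+\ln(1+e)$. Then
\begin{equation}\label{psi}
|\Psi(z)|\le2m|\rho(z)-1|+1\le CT .
\end{equation}

\emph{Condition} (ii).
Let $z=w(\lambda)$ with $|\lambda|<r/2$. By Lemma \ref{step},
\[
(\rho(z)-1)\,\pi_\eta(J_zf_\lambda)
=\pi_\eta\big(J_z(\cL_zf_\lambda-f_\lambda)\big)=O(\eta^2),
\]
while $|\pi_\eta(J_zf_\lambda)-1|\le C|\lambda|\le\frac12$ for small $r$. Hence
$\rho(z)-1=O(\eta^2)$, and \eqref{psi} gives $\Psi(z)=O(1)$.

\emph{Condition} (iii).
By (ii) and Cauchy's estimate at $\lambda=0$,
\[
m\eta\,(\pi_\eta(h)-\pi(h))=\E A=O(1).
\]
This holds for every $h\in C_b^2$, so $\pi_\eta\to\pi$ weakly as $\eta\to0$.
Since $|a|^2$ is bounded and continuous,
$\eta\,\E Q=m\eta^2\pi_\eta(|a|^2)\to\pi(|a|^2)$. The limit is positive:
$\pi$ charges every nonempty open set by Girsanov's theorem, and $a\equiv0$
would force $\bar h=\cA\varphi=0$.

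Now apply Lemma \ref{ratio} at the point $\kappa x$. For $x\le c\eta^{-1/2}$,
\[
\frac{1-\Phi(\kappa x)}{1-\Phi(x)}
=e^{(1-\kappa^2)x^2/2}\,\frac{M(\kappa x)}{M(x)}=1+O(\eta).
\]
So the tails of $W_\eta$ and $S_\eta$ at $x$ both equal
$(1-\Phi(x))\big(1+O((1+x)\eta^{1/2})\big)$. After reducing $c$ and $\eta_0$
the error term is at most $\frac12$ in modulus, and we may take logarithms.
Replacing $h$ by $-h$ gives the bounds for $-W_\eta$ and $-S_\eta$. The
Berry--Esseen part of Theorem \ref{thB} is proved in the next section. \qed

\section{Proof of Corollary \ref{cor}}

Let $x_0=c\eta^{-1/2}$. For $0\le x\le x_0$, inequality \eqref{main} gives
\[
|\Prob(\pm W_\eta>x)-(1-\Phi(x))|\le C(1+x)(1-\Phi(x))\eta^{1/2}\le C\eta^{1/2}.
\]
For $x>x_0$, monotonicity bounds both tails by
$C(1-\Phi(x_0))\le C\eta^{1/2}$. Since $\Phi$ is continuous, the same estimates
hold with $\ge$ in place of $>$. The argument applies unchanged to $S_\eta$.
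\qed

\section{Proof of Theorem \ref{thC}}\label{secC}

We let the scheme start near a critical point of $\varphi$, jump in one step to
a region where $\varphi$ is flat, and stay there.

In case (a), take $\psi\in C_c^\infty(\R)$ with $\psi(y)=y^2$ near $0$. In case
(b), take $\psi(y)=-e^{-y^2}$. In both cases let
$h=\cA\psi=\psi''/2-y\psi'$. Then $h\in C_b^2$, $\pi(h)=0$, $h(0)=1$ and
$\varphi=\psi-\pi(\psi)$. In case (b), $h$ is the stated function, and the
normalizers are almost surely positive because $\psi'$ vanishes only at $0$.
Choose $R$, larger than an absolute constant needed below, such that
\[
|h|+|\varphi'|\le\eta^5\quad\text{on }[R,\infty).
\]
We can take $R$ constant in case (a), and $R=C|\ln\eta|^{1/2}$ in case (b).
Consider the event
\[
\mathcal E=\{0<\theta_0\le\eta^4,\ \ R\le\theta_k\le3R\ \text{ for }1\le k\le m\}.
\]

\emph{The statistics on $\mathcal E$.}
On $\mathcal E$ we have $h(\theta_0)\ge\frac12$,
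$0<\varphi'(\theta_0)\le2\eta^4$, $\xi_1>0$, and $\eta\xi_k^2\le9R^2$ for
$k\le m$. So for either choice of $q$, the sums \eqref{AQ} satisfy
\[
A\ge\eta\big(\tfrac12-m\eta^5\big)\ge\frac\eta4,\qquad
0<Q\le9R^2(4\eta^8+m\eta^{10})\le45R^2\eta^8 .
\]
Hence $W_\eta$ and $S_\eta$ are at least $\eta^{-3}/(28R)>\eta^{-1}$ on
$\mathcal E$.

\emph{The probability of $\mathcal E$.}
Let $n=\lceil1/\eta\rceil$. Started at $y$, the scheme equals
$(1-\eta)^k(y+N_k)$, where $N_k=\sqrt\eta\sum_{j\le k}(1-\eta)^{-j}\xi_j$ and
$\E N_n^2\le C$. By Kolmogorov's inequality, $\max_{k\le n}|N_k|\le R/2$ with
probability at least $\frac12$ when $R$ is large. If this happens and
$|y|\le R/2$, the scheme stays in $[-R,R]$ for $n$ steps and ends in
$[-R/2,R/2]$, since $(1-\eta)^n\le\frac12$.

Let $\Gamma\subset\R^m$ be the set of noise vectors for which the scheme
started at $0$ stays in $[-R,R]$ for $m$ steps. The set $\Gamma$ is symmetric.
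By the Markov property, $\Xi=(\xi_1,\dots,\xi_m)$ satisfies
$\Prob(\Xi\in\Gamma)\ge2^{-1-1/\eta}$.

Given $\theta_0=y\in(0,\eta^4]$, define $u\in\R^m$ by
\[
u_1=\frac{2R-(1-\eta)y}{\sqrt\eta},\qquad u_2=\dots=u_m=2R\sqrt\eta .
\]
For $k\ge1$, the scheme started at $y$ with noise $\Xi$ equals $2R$ plus the
scheme started at $0$ with noise $\Xi-u$. So $\Xi-u\in\Gamma$ implies
$\mathcal E$. As $|u|^2\le8R^2/\eta$ and $\Gamma$ is symmetric,
\[
\Prob(\Xi-u\in\Gamma)=e^{-|u|^2/2}\,\E[\cosh\langle u,\Xi\rangle;\Xi\in\Gamma]
\ge e^{-4R^2/\eta}\,2^{-1-1/\eta}.
\]
Finally, $\pi_\eta$ is the centered normal law with variance $1/(2-\eta)$, so
$\Prob(0<\theta_0\le\eta^4)\ge c\eta^4$. Altogether
$\Prob(\mathcal E)\ge e^{-C_1R^2/\eta}$ for an absolute constant $C_1$.

Since $1-\Phi(x)\le e^{-x^2/2}$, for $0\le x\le\eta^{-1}$ the left side of
\eqref{fail} is at least $x^2/2-C_1R^2/\eta$, for both statistics. This is at
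least $x^2/4$ when $x\ge2R\sqrt{C_1/\eta}$. \qed

\end{document}
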